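# Exact Sampling for Distributionally Robust Optimization Layers at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed-integer distributionally robust optimization (DRO) layers of Ma, Ning and Du (2024) are trained through a Gibbs distribution over binary decisions. Each unnormalized probability costs one cone program, and the temperature tends to zero during training. We ask how many cone programs one exact draw requires. For layers that separate over $n$ items and have a fixed number $d$ of coupling moment constraints, we give a polynomial-time sampler that solves $O(n^d)$ cone programs in expectation. The bound does not depend on the temperature or on the size of the data. It is optimal for black-box samplers, even if the $2^{n/2}$ best decisions are supplied for free. We extend temperature-free sampling to cardinality and spanning-tree constraints. For low-rank concave costs on an arbitrary feasible set, we show that the number of vertices of a projected polytope determines the query complexity up to polynomial relations. The sampler yields unbiased gradients for DRO layers, and it removes the dependence on interaction strength from known bounds for low-rank convex tilts of the hypercube.

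## 1. Introduction

Decisions made from data must cope with an imperfect model of the uncertainty. DRO does so by optimizing against an ambiguity set of distributions, and decision-focused learning chooses that set according to the quality of the resulting decisions. Ma et al. (2024) combined the two for mixed-integer problems. They replace the optimal binary decision by a random one with distribution $p(x)\propto\exp(-F(x)/\lambda)$, where $F(x)$ is the worst-case expected cost of $x$ after the continuous decisions have been optimized.

Their gradient is built from expectations under $p$, and their convergence theorem requires the temperature $\lambda$ to tend to zero. Training therefore needs access to $p$ over the whole range of temperatures.

Existing methods do not provide this efficiently. A proposal built from the best few decisions suits very low temperatures, and a uniform proposal suits very high ones, but both can miss almost all of $p$ in between. General samplers for low-dimensional energies have bounds that grow polynomially in $1/\lambda$.

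This paper shows that, for separable layers, the temperature is irrelevant to the worst-case cost of sampling. What matters is the number of moment constraints that couple the items. Our contributions are the following.

- We give an exact polynomial-time sampler that uses $O(n^d)$ cone programs at every temperature (Theorem 4.4).
- We prove a matching black-box lower bound. Under standard complexity assumptions, we also show that the exponent must be linear in $d$ and that separability cannot be dropped (Theorems 4.8 and 4.9).
- We treat constrained binary decisions and characterize when low-rank concave costs can be sampled with polynomially many evaluations (Theorems 5.1 and 5.2).
- We derive an unbiased gradient estimator, and exhibit a newsvendor problem on which the original proposal needs an exponential budget (Section 6).

## 2. Related Literature

**Smoothing discrete decisions.** Berthet et al. (2020) and Niepert et al. (2021) differentiate combinatorial solvers by perturbing a linear objective. Villuendas et al. (2026) regularize the adversary's problem in mixed-integer Wasserstein DRO. These methods do not sample the Gibbs distribution of a worst-case cost.

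**Sampling with a solver.** Combining the best solutions with uniform samples, as Ma et al. (2024) do, was analyzed by Mussmann et al. (2017). Their budget is the square root of the number of states, which here is $2^{n/2}$. Ermon et al. (2013) approximate partition functions with polynomially many solver calls, but these calls carry parity constraints and are NP-hard in general.

**Low-rank concave minimization.** Bertsimas and Sim (2003) reduce budgeted robust optimization to $n+1$ nominal problems by enumerating a dual variable. Onn and Rothblum (2004) and Nikolova et al. (2006) minimize low-rank concave costs by enumerating the vertices of a projection. Our results are sampling counterparts of these reductions.

**Adaptive rejection sampling.** Refining an upper bound on a density from its evaluations goes back to Gilks and Wild (1992); see also Dymetman et al. (2012). Our sampler belongs to this family. Its analysis borrows brackets from empirical process theory and polynomial partitioning from Guth (2015).

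The closest results are those of Koehler et al. (2022) and Moitra et al. (2026). The former sample Ising models with interaction matrix $J\succeq0$ having $d$ eigenvalues above one, in time $(n\|J\|\log(1/\varepsilon))^{O(d+1)}$. The latter sample tilts by an $L$-Lipschitz convex function of $d$ linear forms of range $R$. They dominate the target by a mixture of up to $(1+4LR)^d$ linear tilts and apply rejection, an idea that we also use. Both $\|J\|$ and $L$ scale as $1/\lambda$. Our bounds contain neither quantity and need no gradients of the energy. They also allow the nonlinear dependence on dual variables that DRO produces. Unlike Moitra et al., we consider only finite state spaces.

## 3. Background

### 3.1 Mixed-Integer DRO Layers

A learning model outputs the parameter $\theta$ of an ambiguity set

$$\mathscr U=\{\mathbb P:\ \mathbb P(\Xi)=1,\ \ \mathbb E_{\mathbb P}[g_i(y)]\le\sigma_i\ \ \forall i\in[I]\}.$$

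In Ma et al. (2024), following Bertsimas et al. (2019), the support $\Xi$ and the functions $g_i$ are second-order cone (SOC) representable. For a binary decision $x\in\mathcal X\subseteq\{0,1\}^n$, put

$$F(x)=\min_u\max_{\mathbb P\in\mathscr U}\mathbb E_{\mathbb P}[c(x,u,y)],$$

where $u$ ranges over the continuous decisions compatible with $x$. We call the computation of one value $F(x)$ an *evaluation*. In an SOC layer it is one continuous cone program.

### 3.2 Energy-Based Surrogate

For $\lambda>0$, define

$$E(x)=e^{-F(x)/\lambda},\qquad Z=\sum_{x\in\mathcal X}E(x),\qquad p=E/Z.$$

Let $L(x)$ be the realized loss of $x$ together with its optimal continuous decision. The surrogate loss is $r_\lambda=\mathbb E_p[L]$. When $F(x)$ and $L(x)$ are differentiable in $\theta$, the formula in Theorem 4.14 of Ma et al. reads

$$\nabla_\theta r_\lambda=\mathbb E_p[\nabla_\theta L]-\lambda^{-1}\operatorname{Cov}_p(L,\nabla_\theta F).\tag{1}$$

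### 3.3 Model of Computation

Upper bounds count real arithmetic operations, comparisons, exponentials, logarithms, uniform random draws and oracle calls. A semialgebraic set has *bounded complexity* if it is described by a bounded number of polynomials of bounded degree in a bounded number of variables. The coefficients are arbitrary. A function has bounded complexity if its graph does.

Implicit constants may depend on these bounds and on $d$, but never on $\lambda$ or on the coefficients. For $\phi\ge0$ on $\mathcal X$, we write $|\phi|=\sum_x\phi(x)$.

## 4. Exact Sampling for DRO Layers

We study layers in which items interact only through a few moment constraints.

**Assumption 4.1.** The ambiguity set is nonempty, and the following hold.

(i) The support is $\Xi=\prod_{k=1}^n\Xi_k$. The continuous decisions are constrained by $u_k\in\mathcal C_k(x_k)$, and $c=\sum_kc_k(x_k,u_k,y_k)$.

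(ii) There are $d\ge1$ *coupling* constraints, of the form $g_i(y)=\sum_kg_{ik}(y_k)$. Every other constraint is *local*, meaning that it involves a single $y_k$. Each item has a bounded number of local constraints.

(iii) The sets attached to each item are nonempty and compact, its functions are continuous, and all are semialgebraic of bounded complexity.

The function $F$ is in general not separable, because the adversary shares each coupling budget among the items. It does have the following structure.

**Definition 4.2.** A function $F:\mathcal X\to\mathbb R$ is a *$d$-parameter cost* if

$$F(x)=\inf_{\beta\in\mathbb R^d}\{a(\beta)+w(\beta)^Tx\},\tag{2}$$

where $a:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is arbitrary and each $w_k:\mathbb R^d\to\mathbb R$ is continuous and semialgebraic of bounded complexity.

**Lemma 4.3.** *Under Assumption 4.1, $F$ is a $d$-parameter cost, and a description of $w$ can be computed in $O(n)$ operations.*

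*Proof.* See Appendix B.1.

Here $\beta$ is the vector of multipliers of the coupling constraints. Definition 4.2 also includes $F(x)=\psi(Wx)$ for every concave $\psi$ and every $W\in\mathbb R^{d\times n}$, with $w(\beta)=W^T\beta$. Indeed, on a finite set a concave function is a minimum of finitely many affine functions.

Our samplers are given $w$ and $\lambda$ and may evaluate $F$. They never use $a$.

**Theorem 4.4.** *Let $F$ be a $d$-parameter cost on $\mathcal X=\{0,1\}^n$. For every $\lambda>0$, a draw with distribution exactly $p$ can be produced with $O(n^d)$ evaluations and $n^{O(d)}$ operations in expectation.*

The theorem follows from Lemmas 4.6 and 4.7 below.

### 4.1 The Probe-and-Reject Sampler

By (2), $E$ is a supremum of multiples of the functions $e^{-w(\beta)^Tx/\lambda}$. A grid on $\beta$ would have to become finer as $\lambda$ decreases. We instead discretize only the shapes of these functions, and bound their unknown scales by evaluating $F$.

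**Definition 4.5.** A *bracket* is a pair of functions $0\le\underline\phi\le\overline\phi$ on $\mathcal X$. It *covers* $\omega\in\mathbb R^n$ if some positive multiple of $e^{-\omega^Tx}$ lies between them. A finite list $(\underline\phi_j,\overline\phi_j)_{j\in\mathcal J}$ is a *$(K,\rho)$-cover* if each vector $w(\beta)/\lambda$ is covered by some member, and $\mathcal J$ can be partitioned into at most $K$ groups $G$ satisfying

$$\Big|\min_{j\in G}\underline\phi_j\Big|\ge1/\rho,\qquad\Big|\max_{j\in G}\overline\phi_j\Big|\le\rho.$$

The minimum and maximum are pointwise.

**Algorithm 1.** Set $U_j=\infty$ for all $j$, and repeat the following two steps.

1. *Probe.* Choose $j$ with the largest $U_j$. Draw $X$ with probability proportional to $\underline\phi_j$ and evaluate $E(X)$. For every $i$ with $\underline\phi_i(X)>0$, replace $U_i$ by $\min\{U_i,\,E(X)/\underline\phi_i(X)\}$.
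2. *Reject.* If all $U_j$ are finite, put $\overline E=\max_jU_j\overline\phi_j$. Draw $Y$ with probability proportional to $\overline E$ and evaluate $E(Y)$. With probability $E(Y)/\overline E(Y)$, output $Y$ and stop.

Drawing $Y$ requires no evaluations. Following Karp and Luby (1983), draw from the mixture proportional to $\sum_jU_j\overline\phi_j$, and keep the result with probability $\overline E/\sum_jU_j\overline\phi_j\ge1/|\mathcal J|$.

**Lemma 4.6.** *Given a $(K,\rho)$-cover, Algorithm 1 outputs an exact draw from $p$ after at most $8\rho^2K$ evaluations in expectation.*

*Proof.* See Appendix B.2.

The algorithm does not need to know the groups. Its number of evaluations is bounded in terms of the best grouping, even when that grouping is hard to find.

### 4.2 Brackets on the Hypercube

On $\{0,1\}^n$, normalizing $e^{-w(\beta)^Tx/\lambda}$ gives a product distribution. Rounding its marginals to multiples of $1/(6n)$ yields $O(n^{2d})$ brackets. The temperature moves the boundaries between these brackets in $\beta$-space, but does not affect the bound on their number. Polynomial partitioning then shows that they fall into only $O(n^d)$ groups.

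**Lemma 4.7.** *For $\mathcal X=\{0,1\}^n$, an $(O(n^d),2)$-cover with $O(n^{2d})$ brackets can be constructed in $n^{O(d)}$ operations. All its functions are products over the coordinates.*

*Proof.* See Appendix B.3.

A product function can be evaluated, summed and sampled in $O(n)$ operations, so Theorem 4.4 follows.

### 4.3 Lower Bounds

The number of evaluations in Theorem 4.4 is optimal, and a list of the best decisions does not reduce it. Call a sampler *accurate* if its output is within total variation distance $1/10$ of $p$.

**Theorem 4.8.** *For every $d$, even $n$ and $\lambda>0$, there is an affine map $w$ with the following property. Any sampler that is accurate for all costs (2) on $\{0,1\}^n$ with this $w$ makes, on one of them, at least*

$$\frac1{100}\left(\sum_{i=0}^d\binom{n/2}{i}-11\right)=\Omega(n^d)$$

*evaluations in expectation. This holds even if it is given the $2^{n/2}$ best decisions and their costs.*

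*Proof.* See Appendix B.4.

Theorem 4.8 treats $a$ as unknown. The next result concerns explicitly given SOC layers with rational data, in the Turing model.

**Theorem 4.9.** *Let $\mathcal X=\{0,1\}^n$.*

*(i) Under the randomized exponential time hypothesis, no accurate sampler for layers satisfying Assumption 4.1 runs in time $f(d)\,N^{o(d)}$, where $N$ is the input length and $f$ is computable.*

*(ii) If $g_1$ need not be separable, then no accurate polynomial-time sampler exists unless $\mathrm{NP}=\mathrm{RP}$, even when $I=1$.*

*Proof.* See Appendix B.5.

## 5. Constrained Binary Decisions

For a general feasible set we need access to the problem without ambiguity. Given $\omega\in\mathbb R^n$, a *nominal oracle* for $\mathcal X$ returns a minimizer of $\omega^Tx$, the sum $\sum_{x\in\mathcal X}e^{-\omega^Tx}$, and a draw with probability proportional to $e^{-\omega^Tx}$. Dynamic programming implements it for cardinality constraints and for paths in acyclic graphs. The greedy algorithm and the matrix-tree theorem implement it for spanning trees.

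**Theorem 5.1.** *Suppose that adjacent vertices of $\operatorname{conv}\mathcal X$ differ in at most $\Delta$ coordinates, for a constant $\Delta$. Given a nominal oracle, the distribution $p$ of any $d$-parameter cost can be sampled exactly, at every $\lambda>0$, in $n^{O(\Delta d)}$ expected operations.*

*Proof.* See Appendix B.6.

Cardinality constraints and matroid bases, including spanning trees, have $\Delta\le2$. When $w$ is linear, no condition on $\mathcal X$ is needed.

**Theorem 5.2.** *Fix $d$. Let $\mathcal X\subseteq\{0,1\}^n$ be nonempty, let $W\in\mathbb Z^{d\times n}$ have entries of at most $\tau$ bits, and let $v$ be the number of vertices of $\Pi=\operatorname{conv}(W\mathcal X)$. Consider the costs $F(x)=\psi(Wx)$ with $\psi$ concave on $\Pi$, at any $\lambda>0$.*

*(i) Given a nominal oracle, $p$ can be sampled exactly in $\operatorname{poly}(v,n,\tau)$ expected operations.*

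*(ii) Any sampler that is accurate for all such $\psi$ makes at least $(v-2)/20$ expected evaluations on one of them.*

*Proof.* See Appendix B.7.

Thus polynomially many evaluations suffice exactly when $v$ is polynomial.

As an example, take $c=\sum_kx_k(\bar c_k+s_ky_k)$ with integer coefficients, unrestricted support and the constraint $\mathbb E\|y\|_2^2\le\sigma$. Then

$$F(x)=\bar c^Tx+\Big(\sigma\sum_ks_k^2x_k\Big)^{1/2},$$

which is concave in two linear forms. For source-to-sink paths in an acyclic graph, $v\le n^{O(\log n)}$ (Gusfield, 1980). Exact sampling therefore takes $n^{O(\log n)}\operatorname{poly}(\tau)$ operations, the order obtained for exact optimization by Nikolova et al. (2006). For general concave $\psi$ this is optimal, since $v$ can be $n^{\Omega(\log n)}$ (Carstensen, 1983).

## 6. Application: Unbiased Decision-Focused Gradients

### 6.1 Gradient Estimation

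**Corollary 6.1.** *Suppose that Assumption 4.1 holds, $\mathcal X=\{0,1\}^n$, and $F(x)$ and $L(x)$ are differentiable in $\theta$ for every $x$. Let $X,X'$ be independent outputs of Algorithm 1. Then*

$$\frac{\nabla_\theta L(X)+\nabla_\theta L(X')}{2}-\frac{\big(L(X)-L(X')\big)\big(\nabla_\theta F(X)-\nabla_\theta F(X')\big)}{2\lambda}$$

*is an unbiased estimator of $\nabla_\theta r_\lambda$. It requires $O(n^d)$ evaluations in expectation, of which only two are differentiated, and no mixed-integer solve.*

*Proof.* By independence, the numerator of the second fraction has expectation $2\operatorname{Cov}_p(L,\nabla_\theta F)$. Apply (1) and Theorem 4.4. ∎

### 6.2 Example: Multi-item Newsvendor Problem

The newsvendor problem of Ma et al. (2024) satisfies Assumption 4.1 when the support is a box, since retail orders can be capped at the largest demand. Their sets SOC-I and SOC-II bound $\mathbb E\|y-\mu\|_1$ and $\mathbb E\|y-\mu\|_2^2$, respectively, so $d=1$. An unbiased gradient then costs $O(n)$ cone programs. Their set SOC-III is the intersection of the two and costs $O(n^2)$.

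Ma et al. use a proposal $q$ that gives weight $E(x)$ to the $T$ best decisions and a common weight to all others. They describe the resulting self-normalized estimator as unbiased. It is consistent, but in general biased: with one draw, its mean is an expectation under $q$. The error can persist for exponentially large budgets.

**Proposition 6.2.** *For every $n$ divisible by 6, there are a newsvendor instance with coefficients in $\{1,2,3\}$ and a set $A\subseteq\{0,1\}^n$ with the following property. At $\lambda=1/\log3$, for every nonempty ambiguity set, every $T\le2^{n/6-1}$ and every common weight,*

$$p(A)\ge1-2e^{-n/72},\qquad q(A)\le2e^{-n/18}.$$

*Hence, with $N$ draws from $q$, importance sampling estimates $p(A)$ as zero with probability at least $1-2Ne^{-n/18}$.*

*Proof.* See Appendix B.8.

Appendix C treats Wasserstein layers and Ising models.

## 7. Discussion of Limitations

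We have optimized the number of evaluations, but not the arithmetic between them. A direct implementation of Theorem 4.4 has an operation bound of $O(n^{5d+1})$, and we report no experiments. Although the cost of a draw is independent of $\lambda$, the variance of the gradient estimator need not be.

Assumption 4.1 excludes budgets shared by continuous and binary decisions, such as the one in the portfolio problem of Ma et al. Our upper bounds also assume exact real arithmetic. If a solver returns a fixed approximation $\widetilde F$ with $|\widetilde F(x)-F(x)|\le\lambda\varepsilon$, then multiplying $\overline E$ by $e^{2\varepsilon}$ keeps the rejection step valid. The output probabilities are then within a factor $e^{2\varepsilon}$ of $p$. The required number of digits therefore grows as $\log(1/\lambda)$.

## 8. Conclusion

The Gibbs distribution of a separable DRO layer can be sampled exactly at a cost that does not grow as the temperature falls. With $d$ coupling constraints, $O(n^d)$ cone programs suffice, and this order is optimal for black-box samplers of $d$-parameter costs. Such layers can therefore be trained with unbiased gradients throughout any cooling schedule.

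## A. Supplementary Background Material

### A.1 Semialgebraic Sets

We use two facts from Basu et al. (2006, Chapters 13 and 14).

*Quantifier elimination.* A first-order formula over the reals of bounded size and degree defines a set of bounded complexity. A quantifier-free description can be computed in $O(1)$ operations.

*Sign enumeration.* A family of $N$ polynomials of bounded degree on $\mathbb R^d$ realizes $O(N^d)$ sign vectors. They can be listed in $O(N^{d+1})$ operations.

### A.2 Polynomial Partitioning

**Theorem A.1** (Guth, 2015, Theorem 0.3, for hypersurfaces). *Let $\Gamma$ be a finite set of $(d-1)$-dimensional varieties in $\mathbb R^d$, each defined by one polynomial of degree at most $b$. For every $D\ge1$, there is a nonzero polynomial $P$ of degree at most $D$ such that each connected component of $\{P\ne0\}$ meets at most $C|\Gamma|/D$ members of $\Gamma$. The constant $C$ depends only on $b$ and $d$.*

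By the Milnor–Thom bound, $\{P\ne0\}$ has $O(D^d)$ components. Since this set is dense, their closures cover $\mathbb R^d$.

## B. Proofs

### B.1 Proof of Lemma 4.3

Let $\mathscr U_k$ be the set of distributions on $\Xi_k$ satisfying the local constraints of item $k$. The distributions on $\Xi$ whose marginals lie in these sets form a nonempty, convex, weakly compact set. For fixed $(x,u)$, Sion's minimax theorem therefore lets us dualize the $d$ coupling constraints with a multiplier $\beta\ge0$.

The Lagrangian is a sum of terms that each depend on one marginal, and any choice of marginals is realized by their product. Minimizing also over $u$ gives

$$F(x)=\inf_{\beta\ge0}\Big\{\sum_{i=1}^d\beta_i\sigma_i+\sum_kh_k(x_k,\beta)\Big\},\tag{3}$$

where

$$h_k(b,\beta)=\min_{u_k\in\mathcal C_k(b)}\ \max_{\mathbb P_k\in\mathscr U_k}\mathbb E_{\mathbb P_k}\Big[c_k(b,u_k,y_k)-\sum_{i=1}^d\beta_ig_{ik}(y_k)\Big].$$

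The function $h_k(b,\cdot)$ is finite and Lipschitz on all of $\mathbb R^d$, because $c_k$ and the $g_{ik}$ are bounded. Dualizing the local constraints in the same way replaces the maximum over $\mathbb P_k$ by an infimum over boundedly many multipliers and a maximum over $y_k$. Quantifier elimination then shows that $h_k(b,\cdot)$ has bounded complexity, and computes a description of it.

Take $w_k=h_k(1,\cdot)-h_k(0,\cdot)$. Put $a(\beta)=\sum_i\beta_i\sigma_i+\sum_kh_k(0,\beta)$ for $\beta\ge0$, and $a=+\infty$ elsewhere. ∎

### B.2 Proof of Lemma 4.6

*The upper bound is always valid.* Fix $\beta$ with $a(\beta)<\infty$, and let bracket $j$ cover $w(\beta)/\lambda$. Then

$$e^{-(a(\beta)+w(\beta)^Tx)/\lambda}=t\,\phi(x)$$

for some $t>0$ and some $\phi$ with $\underline\phi_j\le\phi\le\overline\phi_j$. By (2), $E(X)\ge t\underline\phi_j(X)$ for every $X$. Hence $U_j\ge t$ at all times, and $t\phi\le U_j\overline\phi_j$. Taking the supremum over $\beta$ gives $E\le\overline E$.

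*The probes make progress.* Call a group $G$ *settled* if $U_i\le2\rho Z$ for all $i\in G$. A settled group stays settled. If some group is unsettled, the probe chooses an index $j$ in an unsettled group $G$. Put

$$\Phi=\min_{i\in G}\underline\phi_i,\qquad A=\{x:E(x)\le2\rho Z\,\Phi(x)\}.$$

We have $\sum_{x\notin A}\Phi(x)\le Z/(2\rho Z)=1/(2\rho)$. Since $|\Phi|\ge1/\rho$, it follows that $\sum_{x\in A}\Phi(x)\ge1/(2\rho)$. As $\underline\phi_j\ge\Phi$ and $|\underline\phi_j|\le\rho$, the probe lands in $A$ with probability at least $1/(2\rho^2)$. If it does, the update settles all of $G$. All groups are therefore settled after at most $2\rho^2K$ rounds in expectation.

*The algorithm stops.* Once all groups are settled,

$$|\overline E|\le2\rho Z\sum_G\Big|\max_{j\in G}\overline\phi_j\Big|\le2\rho^2KZ.$$

Each further round then stops with probability $Z/|\overline E|\ge1/(2\rho^2K)$. The expected total number of rounds is at most $4\rho^2K$, and each uses at most two evaluations.

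*The output is exact.* Given the history before a rejection step, that step outputs $x$ with probability $E(x)/|\overline E|$. This is $p(x)$ times the conditional probability of stopping at that step. Taking expectations and summing over rounds gives output probability $p(x)$. ∎

### B.3 Proof of Lemma 4.7

*Brackets from boxes.* For a box $B=\prod_k[l_k,r_k]\subseteq[0,1]^n$, define, with $0^0=1$,

$$\underline\phi_B(x)=\prod_kl_k^{x_k}(1-r_k)^{1-x_k},\qquad\overline\phi_B(x)=\prod_kr_k^{x_k}(1-l_k)^{1-x_k}.$$

Every product distribution with marginals in $B$ lies between these functions. Enlarging $B$ decreases $\underline\phi_B$ and increases $\overline\phi_B$. If $\sum_k(r_k-l_k)\le1/2$, then

$$|\underline\phi_B|=\prod_k(1-r_k+l_k)\ge\tfrac12,\qquad|\overline\phi_B|=\prod_k(1+r_k-l_k)\le e^{1/2}<2.\tag{4}$$

*Construction.* Let $m=6n$. The distribution proportional to $e^{-w(\beta)^Tx/\lambda}$ has marginals $\pi_k(\beta)=(1+e^{w_k(\beta)/\lambda})^{-1}$. Put $\iota_k(\beta)=\lceil m\pi_k(\beta)\rceil\in[m]$. For each vector $\iota$ that occurs, we list the bracket of the box $\prod_k[(\iota_k-1)/m,\ \iota_k/m]$. These brackets cover all $w(\beta)/\lambda$.

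The vector $\iota(\beta)$ is determined by membership of $\beta$ in the sets

$$S_{ki}=\{\beta:\iota_k(\beta)\le i\}=\{\beta:w_k(\beta)\ge\lambda\log(m/i-1)\},\qquad k\in[n],\ i\in[m-1].$$

There are fewer than $6n^2$ of these sets. Each has bounded complexity, since $\lambda$ enters only through a coefficient. Sign enumeration therefore lists the $O(n^{2d})$ vectors $\iota$ that occur.

*Grouping.* Let $\gamma_{ki}$ be the zero set of the product of the nonzero polynomials describing $S_{ki}$. Add a different generic hyperplane to each $\gamma_{ki}$, so that they become distinct $(d-1)$-dimensional varieties of bounded degree. A connected set that misses $\gamma_{ki}$ lies either inside $S_{ki}$ or outside it.

Apply Theorem A.1 with $D=\lceil6Cn\rceil$. We obtain $O(n^d)$ components, each meeting at most $n$ of the varieties. Fix a component $\Omega$, and let $n_k$ count the indices $i$ for which it meets $\gamma_{ki}$. Then $\sum_kn_k\le n$.

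If $\iota_k$ takes values $s<t$ on $\Omega$, then $\Omega$ meets $\gamma_{ki}$ for every $s\le i<t$. With $s_k=\min_\Omega\iota_k$, it follows that

$$\frac{s_k-1}m\le\pi_k\le\frac{s_k+n_k}m$$

on $\Omega$. By continuity, the same holds on its closure. The box of every $\beta$ in the closure is therefore contained in

$$B_\Omega=[0,1]^n\cap\prod_k\Big[\frac{s_k-2}m,\ \frac{s_k+n_k}m\Big].$$

The side lengths of $B_\Omega$ sum to at most $3n/m=1/2$.

Assign each bracket to a component whose closure contains a point $\beta$ giving rise to that bracket. By monotonicity and (4), the resulting groups satisfy Definition 4.5 with $\rho=2$. ∎

### B.4 Proof of Theorem 4.8

Let $r=n/2$, and set $w_k=0$ for $k>r$. Costs then depend only on the first $r$ coordinates, to which we restrict the notation. For $k\le r$, take generic affine functions $w_k(\beta)=b_k+W_k^T\beta$. Their zero sets cut $\mathbb R^d$ into $K=\sum_{i\le d}\binom ri$ open cells, and $\sum_k\xi_kW_k\ne0$ for every nonzero $\xi\in\{0,\pm1\}^r$.

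Choose $\beta_j$ in cell $j$. Let $x^j\in\{0,1\}^r$ be the unique minimizer of $w(\beta_j)^Tx$. It depends only on the cell, and different cells give different minimizers. The function

$$\ell_j(x)=w(\beta_j)^T(x-x^j)$$

is nonnegative and vanishes only at $x^j$.

For fixed $x$ and $j\ne j'$, at least one of $x-x^j$ and $x-x^{j'}$ is nonzero. Thus $\ell_j(x)-\ell_{j'}(x)$ is a nonconstant affine function of $(\beta_j,\beta_{j'})$. For a generic choice of the points $\beta_j$, all these differences are nonzero. Let $j(x)$ be the index minimizing $\ell_j(x)$. Put $\eta=\lambda(r+3)$, and scale $w$ so that every nonzero $\ell_j(x)$ and every $|\ell_j(x)-\ell_{j'}(x)|$ exceeds $\eta$.

Define a reference cost $F_0$ by $a(\beta_1)=0$, by $a(\beta_j)=\eta$ for $j\ge2$, and by $a=+\infty$ elsewhere. For $s\in\{2,\dots,K\}$, obtain $F_s$ by lowering $a(\beta_s)$ to $\lambda\log2$. All finite values of $a$ lie in $[0,\eta]$, so in each instance the infimum in (2) is attained at $\beta_{j(x)}$. Hence

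$$F_s(x)=F_0(x)\quad\text{unless }j(x)=s.$$

Moreover, $F_s(x^1)=0$, $F_s(x^s)=\lambda\log2$, and $F_s\ge\eta$ elsewhere. The $2^r$ best decisions in $\{0,1\}^n$ are thus the extensions of $x^1$, and they reveal nothing about $s$. The extensions of $x^s$ have total probability at least

$$\frac{1/2}{1+1/2+2^re^{-r-3}}\ge\frac3{10}.$$

Suppose that an accurate sampler makes at most $Q$ expected evaluations on each $F_s$. It outputs an extension of $x^s$ with probability at least $2/10$. By Markov's inequality, it does so within $10Q$ evaluations with probability at least $1/10$.

Now fix its random choices and run it on $F_0$ for at most $10Q$ evaluations. The run on $F_s$ is identical unless one of these evaluations is at a point with $j(x)=s$. Counting also the output, the sampler succeeds within $10Q$ evaluations for at most $10Q+1$ values of $s$. Averaging over the random choices gives $(K-1)/10\le10Q+1$. ∎

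### B.5 Proof of Theorem 4.9

Both parts use the following observation.

**Observation.** If every $x\notin A$ has $F(x)\ge\min F+2n\lambda$, then $p(A)\ge(1+2^ne^{-2n})^{-1}>0.78$. An accurate sampler then lands in $A$ with probability above $2/3$.

(i) We reduce from finding a $d$-clique in a graph on the vertex set $[V]$. Create an item $k=(i,j,s,t)$ for every $1\le i<j\le d$ and every ordered pair $(s,t)$ of adjacent vertices. There are no continuous decisions. Take $\Xi_k=[0,1]^4$ and $\sigma=0$. Put $g_{ik}=y_{k1}-y_{k2}$ and $g_{jk}=y_{k3}-y_{k4}$, and let item $k$ contribute zero to the other constraints. Its cost is

$$c_k=x_k(s\,g_{ik}+t\,g_{jk}-1)-(1-x_k)\,V\,\mathbf 1^Ty_k.$$

For $\beta\ge0$, the functions in (3) are

$$h_k(1,\beta)=|\beta_i-s|+|\beta_j-t|-1,\qquad h_k(0,\beta)=(\beta_i-V)^++(\beta_j-V)^+.$$

The infimum in (3) is attained by coordinatewise medians, which can be chosen in $[V]$. Therefore

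$$F(x)=\min_{\beta\in[V]^d}\ \sum_{k:\,x_k=1}h_k(1,\beta)$$

is an integer computable in polynomial time.

For $\beta\in[V]^d$, a summand equals $-1$ if $(\beta_i,\beta_j)=(s,t)$ and is nonnegative otherwise. Hence $\min F=-\binom d2$ exactly when the graph has a $d$-clique. By the observation, one accurate draw at $\lambda=1/(2n)$ minimizes $F$ with probability above $2/3$. The instance has size polynomial in $d$ and $V$. A sampler with the stated running time would thus decide $d$-clique in randomized time $f'(d)V^{o(d)}$, which the hypothesis excludes by the reduction of Chen et al. (2006).

(ii) This is an analogue of Theorem 1.2 of Koehler et al. (2022). Given a subset-sum instance with positive integers $s_1,\dots,s_n$ and target $t$, take

$$\Xi=[-1,1]^{n+1},\quad c=\sum_ks_kx_ky_k-ty_0,\quad g_1=\sum_k|y_k-y_0|,\quad\sigma_1=\frac1{2\max_ks_k}.$$

Write $c=(s^Tx-t)y_0+\sum_ks_kx_k(y_k-y_0)$. This gives $F(x)\le|s^Tx-t|+1/2$. The point masses at $\pm\mathbf 1$ give $F(x)\ge|s^Tx-t|$. Solutions thus have cost at most $1/2$, and all other decisions have cost at least $1$. If a solution exists, an accurate draw at $\lambda=1/(4n)$ finds one with probability above $2/3$. ∎

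### B.6 Proof of Theorem 5.1

We first build brackets from the nominal oracle. For use in Appendix C, we allow a weight $\mu(x)\ge1$ that multiplies $E(x)$ and every $e^{-\omega^Tx}$, including those in Definition 4.5 and in the oracle. The proof of Lemma 4.6 is unchanged. Let $M\ge\log(2|\mu|)$ be an integer, and put $H=M+2$. In Section 5 we have $\mu=1$ and take $M=n+1$.

Write $\delta_\omega(x)=\omega^Tx-\min_{x'\in\mathcal X}\omega^Tx'$. Say that $\omega'$ *represents* $\omega$ if

$$\big|\min\{\delta_\omega(x),H\}-\min\{\delta_{\omega'}(x),H\}\big|\le1\qquad\text{for all }x\in\mathcal X.\tag{5}$$

**Lemma B.1.** *Suppose that every $w(\beta)/\lambda$ is represented by one of $K$ given vectors. Then $p$ can be sampled exactly with $O(K)$ evaluations and $\operatorname{poly}(K,n)$ operations in expectation.*

*Proof.* For each given $\omega'$, put $\delta'=\delta_{\omega'}$ and $Z'=|\mu e^{-\delta'}|\ge1$. Define

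$$\underline\phi=\frac{\mu\,e^{-\delta'-1}\,\mathbf 1\{\delta'\le M\}}{Z'},\qquad\overline\phi=\frac{\mu\,(e^{1-\delta'}+e^{1-M})}{Z'}.$$

Suppose that $\omega'$ represents $\omega$. Where $\delta'\le M$, (5) forces $\delta_\omega\le\delta'+1$. Everywhere, it gives $\delta_\omega\ge\min\{\delta',M\}-1$. Hence $\underline\phi\le\mu e^{-\delta_\omega}/Z'\le\overline\phi$, and the bracket covers $\omega$.

Since $e^{-M}|\mu|\le1/2\le Z'/2$, we have $|\underline\phi|\ge1/(2e)$ and $|\overline\phi|\le2e$. Singleton groups therefore give a $(K,2e)$-cover.

To sample $\underline\phi$, call the oracle at $\omega'$ until $\delta'\le M$. This takes at most two calls in expectation. The function $\overline\phi$ is a combination, with known weights, of the oracle distributions at $\omega'$ and at $0$. Lemma 4.6 now applies. ∎

We next construct the representatives. For each $\xi\in\{0,\pm1\}^n$ with at most $\Delta$ nonzero entries and each $i\in\{0,\dots,nH\}$, test whether $\omega^T\xi$ is less than, equal to or greater than $i/n$. There are $O(n^{\Delta+2})$ tests. For $\omega=w(\beta)/\lambda$, each outcome defines a set of $\beta$ of bounded complexity. Sign enumeration lists the $n^{O(\Delta d)}$ outcome vectors that occur. For each of them, linear programming finds a vector $\omega'$ with those outcomes.

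It remains to show that $\omega'$ represents every $\omega$ with the same outcomes. We use a monotone form of the face argument of Naddef (1989). Let $x^0$ minimize $\omega'^Tx$ over $\mathcal X$, and let $x\in\mathcal X\setminus\{x^0\}$. Fixing the coordinates on which $x$ and $x^0$ agree defines a face of $\operatorname{conv}\mathcal X$.

The vector $x^0-x$ is a nonnegative combination of the edge vectors of this face at $x$, and $\omega'^T(x^0-x)\le0$. So $x$ has a neighbor $x'$ in the face with $\omega'^T(x'-x)\le0$. This neighbor is strictly closer to $x^0$ in Hamming distance. Repeating the step gives

$$x-x^0=\xi_1+\dots+\xi_r,\qquad r\le n,$$

where each $\xi_t$ is a tested direction with $\omega'^T\xi_t\ge0$.

The tests with $i=0$ give $\omega^T\xi_t\ge0$, so $x^0$ also minimizes $\omega^Tx$. The remaining tests give

$$\big|\min\{\omega^T\xi_t,H\}-\min\{\omega'^T\xi_t,H\}\big|\le1/n.$$

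For nonnegative numbers $z_t$, we have $\min\{\sum_tz_t,H\}=\min\{\sum_t\min\{z_t,H\},H\}$. Summing the at most $n$ errors proves (5), and Lemma B.1 completes the proof. ∎

### B.7 Proof of Theorem 5.2

(i) We first compute $\Pi$. With lexicographic perturbation, the oracle returns a vertex of $\Pi$ minimizing any given integer linear function. Maintain a nonempty set of known vertices, and describe its convex hull by integer inequalities, writing each equation as two inequalities. Optimize each inequality over $\Pi$, and add the resulting vertex if the inequality is violated.

After at most $v$ iterations we have all vertices of $\Pi$ and a description by $O(v^d)$ inequalities $\alpha^Tz\ge b$. By Cramer's rule, their coefficients can be taken to have $O(\tau+\log n)$ bits. Every slack $\alpha^TWx-b$ therefore lies in $\{0,1,\dots,D\}$ on $\mathcal X$, for a known $D\ge1$ with $\log D=O(\tau+\log n)$.

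We use a geometric grid, as in the cooling schedules of Bezáková et al. (2008). Let $\mathcal T$ consist of $0$ and the numbers $H(1+1/(2H))^{-r}$ for $r=0,1,\dots$, ending with the first that is at most $1/(2dD)$. Then $|\mathcal T|=O(H\log(dDH))$. List the vector

$$\omega'=W^T\sum_{i=1}^dt'_i\alpha_i$$

for every vertex of $\Pi$, every $d$-tuple of inequalities tight at that vertex, with repetition allowed, and every $t'\in\mathcal T^d$. The list has size $\operatorname{poly}(v,n,\tau)$.

Let $\omega=W^T\beta/\lambda$, and choose a vertex minimizing $\beta^Tz$ over $\Pi$. Linear programming duality and Carathéodory's theorem give $\beta/\lambda=\sum_{i=1}^dt_i\alpha_i$, where $t\ge0$ and the inequalities are tight at that vertex. Let $\ell_i(x)$ be their slacks, and round each $t_i$ down to $t'_i\in\mathcal T$. Since the slacks vanish simultaneously at some point of $\mathcal X$,

$$\delta_\omega=\sum_it_i\ell_i\ \ge\ \sum_it'_i\ell_i=\delta_{\omega'}.$$

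If $\delta_{\omega'}(x)\ge H$, then (5) holds at $x$. Otherwise, integrality gives $\ell_i(x)=0$ for every $i$ with $t_i\ge H$. For every other $i$, we have $t_i\le(1+1/(2H))t'_i+1/(2dD)$. Hence

$$\delta_\omega(x)\le\Big(1+\frac1{2H}\Big)\delta_{\omega'}(x)+\frac12\le\delta_{\omega'}(x)+1.$$

Thus $\omega'$ represents $\omega$, and Lemma B.1 applies.

(ii) For each vertex $s$ of $\Pi$, choose an affine function $\ell_s$ that equals $-2n\lambda$ at $s$ and is nonnegative on the rest of $W\mathcal X$. The concave function $\psi_s=\min\{0,\ell_s\}$ vanishes on $W\mathcal X\setminus\{s\}$.

By the observation in Appendix B.5, an accurate sampler outputs a point with $Wx=s$ with probability above $2/3$. If it makes at most $Q$ expected evaluations, it does so within $10Q$ evaluations with probability above $1/2$. Comparing with the run on $\psi=0$, as in Appendix B.4, gives $v/2\le10Q+1$. ∎

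### B.8 Proof of Proposition 6.2

Give every item retail price 2, wholesale price 1, lot size 1, shortage cost 3, holding cost 1 and demand support $[1,2]$. In terms of the total order $o_k=u_k+x_k$, its cost is

$$2o_k-x_k+3(y_k-o_k)^++(o_k-y_k)^+.$$

Raising $o_k$ from below 1 to 1 lowers this cost for every demand. The constraint $o_k\ge x_k$ therefore does not affect the optimal value, and $F(x)=\text{const}-\sum_kx_k$. At $\lambda=1/\log3$, the coordinates are independent Bernoulli$(3/4)$ variables under $p$.

Let $A=\{x:2n/3\le\sum_kx_k\le5n/6\}$. Hoeffding's inequality gives $p(A)\ge1-2e^{-n/72}$ and $|A|\le2^ne^{-n/18}$.

At least $2^{n/6-1}$ decisions have fewer than $n/6$ zeros, so none of the $T$ best lies in $A$. Outside the list, $q$ is constant and hence at most $1/(2^n-T)\le2^{1-n}$. Thus $q(A)\le2e^{-n/18}$. The last assertion follows from a union bound. ∎

## C. Extensions to Wasserstein Layers and Ising Models

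### C.1 Wasserstein Layers

Keep the costs and supports of Assumption 4.1, with $\mathcal X=\{0,1\}^n$. Let $\mathscr U$ be the type-1 Wasserstein ball of radius $\epsilon>0$, for the $\ell_1$ distance, around a distribution $\sum_s\nu_s\delta_{\hat y_s}$ on $\Xi$. Duality (Blanchet and Murthy, 2019) gives (3) with $d=1$, $\sigma_1=\epsilon$ and

$$h_k(b,\beta)=\min_{u_k\in\mathcal C_k(b)}\sum_s\nu_s\max_{y_k\in\Xi_k}\big[c_k(b,u_k,y_k)-\beta\|y_k-\hat y_{sk}\|_1\big].$$

**Corollary C.1.** *If each $w_k=h_k(1,\cdot)-h_k(0,\cdot)$ is given as a piecewise affine function with at most $\kappa$ pieces, then an exact draw costs $O(\kappa n)$ expected evaluations at every temperature and radius.*

*Proof.* The sets $S_{ki}$ of Appendix B.3 have $O(\kappa n^2)$ boundary points in total, counted with multiplicity. Sort them and cut the line at every $n$-th point. This gives $O(\kappa n)$ open intervals, each containing at most $n$ boundary points. Use these intervals as the components $\Omega$ in Appendix B.3. ∎

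### C.2 Ising Models

Consider the distribution proportional to $\exp(s^TJs/2+h^Ts)$ on $\{\pm1\}^n$, and write $s=2x-\mathbf 1$. If $J=V^TV$ with $V\in\mathbb R^{d\times n}$, then

$$F(x)=-\tfrac12\|Vs\|_2^2-h^Ts=\inf_\beta\Big\{\tfrac12\|\beta\|_2^2-(V^T\beta+h)^Ts\Big\}$$

is a $d$-parameter cost, and Theorem 4.4 gives exact samples. A high-temperature part can be added at the price of exactness.

**Corollary C.2.** *Let $J=J_0+V^TV$ be given, where $J_0$ is symmetric with spectrum in $[0,1]$ and $V$ has $d$ rows. The Ising model can be sampled within total variation distance $\varepsilon$ in $n^{O(d)}\operatorname{poly}(1/\varepsilon)$ operations, independently of $\|J\|$.*

*Proof.* Apply Appendix B.6 to the cost above, with $\lambda=1$, $\Delta=1$, $\mu=e^{s^TJ_0s/2}\in[1,e^{n/2}]$ and $M=2n+1$. For $J_0$ and any external field, Theorem 1.1 of Koehler et al. (2022) gives draws within total variation distance $\varepsilon'$. It also gives partition functions within a factor $e^{\varepsilon'}$ with probability at least $1-e^{-n}$. Both take time $\operatorname{poly}(n,1/\varepsilon')$.

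Estimate all the required partition functions once, taking medians so that the total failure probability is at most $\varepsilon/3$. Normalizing the brackets by these estimates gives a valid cover with $\rho=4e$.

With exact mixture weights and exact oracle draws, the algorithm for this cover makes at most $R=n^{O(d)}$ random choices in expectation. Stop it after $3R/\varepsilon$ choices, which affects the output with probability at most $\varepsilon/3$. Each choice can be simulated within total variation distance $O(\varepsilon')$. Taking $\varepsilon'$ to be a small multiple of $\varepsilon^2/R$ and coupling the two runs bounds the remaining error by $\varepsilon/3$. ∎
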